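# Exact Hot-Data Download Time of the Exponential Simplex Queue with Availability One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simplex coded storage, a request for hot data can be sent at once to the server that stores the data and to the groups of servers that can recover it. Even with one recovery group, the resulting download time has been described only by bounds and approximations. In this paper, we solve that case exactly, assuming Poisson requests for hot data only, exponential service times, and two recovery servers of equal rate. We give the Laplace transform and the mean of the download time at every stable load, each in terms of one explicit integral.

The solution shows how far the earlier methods can be improved. With identical servers and in heavy traffic, the $M/G/1$ formula proposed as an approximate lower bound exceeds the true mean by the factor $125/111$. Supplying it with the exact service type probabilities raises this error above 22%. The known $M/M/1$ lower bound has the correct tail exponent exactly up to an explicit load. The transform satisfies no linear differential equation with polynomial coefficients, so no algebraic formula and no matrix analytic model with finitely many phases can reproduce it. The exact solution extends to systematic MDS codes of dimension two.

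## I. Introduction

Storage codes with availability let a data symbol be read either from its systematic server or from one of $t$ disjoint recovery groups. Under *replicate-to-all* scheduling, a request is sent to all of these, and its outstanding copies are cancelled once the symbol can be decoded. Each recovery group is then a fork-join queue, and cancellation couples these queues to the systematic server.

Few systems of this kind have been solved. Flatto and Hahn [5] found an algebraic generating function for the two-server fork-join queue. Nelson and Tantawi [6] obtained a rational formula for its mean response time. Exact results also exist for pure replication [7]. For whole-file download from coded storage, there are bounds and approximations based on tandem queues with pooled servers [8], and recent stability results for heterogeneous servers [9].

Kadhe, Soljanin and Sprintson [2], [3] studied hot data download in low traffic and gave a split-merge upper bound for higher loads. Aktaş, Najm and Soljanin [1] analyzed the queueing system for simplex codes, and [4] treats other localities. The most detailed results of [1] concern availability one, that is, the code $[d_1,d_2,d_1+d_2]$. That paper regards the balance equations as intractable. It derives instead an $M/M/1$ lower bound, a matrix analytic upper bound, and an $M/G/1$ formula described as an approximate lower bound.

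In this paper, we solve the availability one system with exponential servers and equal recovery rates. To our knowledge, no exact solution has appeared before. We then use the solution to prove limits on the earlier methods. We do not treat availability $t\ge2$, unequal recovery rates, or non-exponential service.

Our method belongs to the boundary value theory of random walks in the quarter plane [10]. Away from the axes, the system moves like the tandem queue with coupled processors solved by Resing and Örmeci [11]. The systematic server adds a boundary transition that skips the second stage, so their solution does not apply. Two ideas that we use come from the theory in [10, Ch. 4]: removing a rational particular solution, and multiplying a boundary coefficient around a finite orbit. The use of a gluing function together with Liouville's theorem is in the spirit of [12].

The rest of the paper is arranged as follows. Sec. II describes the model, and Sec. III derives the exact download time. Sec. IV gives rational bounds and the limits of the earlier approximations. Sec. V extends the solution to MDS codes of dimension two.

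## II. System Model

Requests for the hot symbol $d_1$ arrive as a Poisson process of rate $\lambda>0$. There is no cold data traffic. Each request is copied to three FIFO servers. Service times are independent and exponential, with rate $\gamma>0$ at the systematic server and rate $\mu>0$ at each recovery server. A request departs when its systematic copy finishes or both its recovery copies finish. Its other copies are then removed. We write

$$\eta=\gamma+\mu,\quad \nu=\gamma+2\mu,\quad Q=\mu^2+\eta^2,\quad \lambda^*=Q/\nu,\quad \Delta=Q-\lambda\nu,$$

$$\delta=\lambda+\mu+\eta,\qquad \kappa=\lambda\mu\eta .$$

Note that $\mu<\lambda^*<\eta$.

Requests depart in their order of arrival [1]. Let $X$ count the requests with no finished copy, let $Y$ count those with one finished recovery copy, and let $N=X+Y$. Then $(X,Y)$ is the Markov process of [1], folded along its axis of symmetry. Its transitions from $(x,y)$ are as follows.

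| Condition | New state | Rate |
|---|---|---|
| always | $(x+1,y)$ | $\lambda$ |
| $x>0,\ y>0$ | $(x-1,y+1)$ | $\mu$ |
| $y>0$ | $(x,y-1)$ | $\eta$ |
| $x>0,\ y=0$ | $(x-1,1)$ | $2\mu$ |
| $x>0,\ y=0$ | $(x-1,0)$ | $\gamma$ |

In steady state, let $T$ be the download time and let $p_0=\Pr\{N=0\}$. Arrivals are Poisson, departures are in order, and later arrivals do not affect a request's download time. Under these conditions the distributional form of Little's law [13] gives

$$\Phi(a):=E\big[(a/\lambda)^N\big]=E\big[e^{-(\lambda-a)T}\big],\qquad |a|\le\lambda. \tag{1}$$

As in [1], a request has *type 0* if none of its copies has finished when it reaches the head of the system, and *type 1* otherwise. Let $f_0$ be the fraction of requests of type 0.

## III. Exact Download Time

### A. Stability and conservation laws

**Lemma 1.** *The process is positive recurrent if and only if $\lambda<\lambda^*$. In that case $E[N]<\infty$ and*

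$$\Delta=Qp_0+\mu^2\Pr\{X=0,Y>0\}, \tag{2}$$

$$\Delta\,E[N]=\lambda\nu+\mu(\mu-\lambda)E[Y], \tag{3}$$

$$f_0=\frac{\nu}{\lambda}\Pr\{X>0,Y=0\}=\frac{\nu(\eta-\lambda-\eta p_0)}{\lambda\mu}\ \ge\ \hat f:=\frac{\gamma\nu}{Q}. \tag{4}$$

*Proof.* Let $\mathcal G$ be the generator. Let $d(x,y)$ be the rate at which $x$ decreases, and let $r(x,y)$ be the departure rate. From the table, $\mu d+\eta r$ equals $Q$ when $x>0$, equals $\eta^2$ when $x=0<y$, and vanishes at the origin. For $V=\mu x^2+\eta(x+y)^2$,

$$\mathcal GV=-2\Delta x-2\eta(\eta-\lambda)y+\lambda\nu+\mu d+\eta r .$$

If $\lambda<\lambda^*$, both linear coefficients are negative. The Foster–Lyapunov criterion then gives positive recurrence and $E[N]<\infty$.

Now assume positive recurrence. We have $E[\mathcal GF]=0$ for every $F\ge0$ whose jump sizes have finite stationary mean, by truncation and dominated convergence. Taking $F=x$ and $F=x+y$ gives $E[d]=E[r]=\lambda$. Hence $E[\mu d+\eta r]=\lambda\nu$. This is (2), and it forces $\Delta>0$.

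Taking $F=V$ gives $\Delta E[X]+\eta(\eta-\lambda)E[Y]=\lambda\nu$. This is (3), because $\eta(\eta-\lambda)=\Delta-\mu(\mu-\lambda)$.

A request has type 0 exactly when its first copy finishes in a state with $x>0$ and $y=0$. This gives the first equality in (4). The second follows from $E[r]=\lambda$. The inequality follows from $p_0\le\Delta/Q$. ∎

The number $\hat f$ is the high traffic estimate of $f_0$ in [1]. From now on, we assume $\lambda<\lambda^*$.

### B. Balance equations

Let $B(v)=E[v^Y;X=0]$, and define

$$\Psi(c)=\frac{\mu^2B(\eta/c)+p_0(\mu\eta+\gamma c)}{c-\mu},\qquad |c|\ge\eta .$$

This function is bounded, is analytic for $|c|>\eta$, and tends to $\gamma p_0$ as $c\to\infty$. The terms in $p_0$ are chosen to make the balance equations homogeneous.

**Lemma 2.** *Suppose that $a+b+c=\delta$, $abc=\kappa$, $|a|<\lambda$ and $|c|\ge\eta$. Then*

$$\Psi(c)=\Phi(a)\,\frac{\gamma\lambda-a(c-b)}{\lambda-a}. \tag{5}$$

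*Proof.* For $0<|u|,|v|\le1$, put $a=\lambda u$, $b=\mu v/u$ and $c=\eta/v$, so that $abc=\kappa$. Let $A(u)=E[u^X;X>0,Y=0]$. The equation $E[\mathcal G(u^Xv^Y)]=0$ reads

$$(a+b+c-\delta)E[u^Xv^Y]=\Big(c-b-\frac{\gamma\lambda}{a}\Big)A+(b-\mu)B+(c-\eta)p_0 .$$

Since $abc=\kappa$ and $\eta=\gamma+\mu$,

$$c-\eta=\Big(c-b-\frac{\gamma\lambda}{a}\Big)\frac{\eta}{\mu}+(b-\mu)\frac{\mu\eta+\gamma c}{\mu^2}.$$

With $\hat A=A+\eta p_0/\mu$, we therefore have

$$(a+b+c-\delta)E[u^Xv^Y]=\Big(c-b-\frac{\gamma\lambda}{a}\Big)\hat A(u)+\frac{(b-\mu)(c-\mu)}{\mu^2}\Psi(c). \tag{6}$$

First set $v=u$. Then $b=\mu$, and (6) reduces to $\mu\hat A(u)=(\eta-a)\Phi(a)$.

Next suppose that $a+b+c=\delta$. The left side of (6) vanishes, and $(b-\mu)(c-\mu)=\mu(\lambda-a)(\eta-a)/a$. Substituting this and the expression for $\hat A$ into (6) gives (5). ∎

### C. Roots of the kernel

A triple with sum $\delta$ and product $\kappa$ consists of the roots of $z^3-\delta z^2+wz-\kappa$ for some $w$. Equivalently, it consists of the solutions of $W(z)=w$, where

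$$W(z)=z(\delta-z)+\kappa/z .$$

The triple $(\lambda,\mu,\eta)$ belongs to $w^*=\lambda\mu+\mu\eta+\eta\lambda$, and

$$\sigma(z):=\frac1{W(z)-w^*}=\frac{z}{(\lambda-z)(\mu-z)(\eta-z)} .$$

If $a$ is one root, the other two are

$$b,c=\frac{\delta-a}{2}\mp\frac{\sqrt{D(a)}}{2a},\qquad D(a)=a^2(\delta-a)^2-4\kappa a . \tag{7}$$

Since $\mu\ne\eta$, we have $\delta^3>27\kappa$. Thus the zeros of $D$ are $0,e_1,e_2,e_3$, with $0<e_1<\delta/3<e_2<\delta<e_3$. Direct substitution gives

$$D(\lambda)=\gamma^2\lambda^2,\quad D(\mu)=\mu^2(\eta-\lambda)^2,\quad D(\eta)=\eta^2(\mu-\lambda)^2,\quad D'(\lambda)=2\lambda\Delta .$$

In particular, $\lambda$ and $\mu$ lie in $(e_1,e_2)$. On that interval put $R=\sqrt D>0$. Then $R$ has a single critical point, and

$$R(\lambda)=\gamma\lambda,\qquad R'(\lambda)=\Delta/\gamma>0. \tag{8}$$

By (7), the points $z_1=(\delta-e_2)/2$ and $z_2=(\delta-e_1)/2$ are double roots, and hence zeros of $W'$. Since $W'$ is strictly concave on $(0,\infty)$, the function $W$ decreases on $(0,z_1)$, increases on $(z_1,z_2)$, and decreases afterwards. Put

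$$w_1=W(z_1)=W(e_2),\qquad w_2=W(z_2)=W(e_1),\qquad \Omega=\mathbb C\setminus[w_2,\infty).$$

Then $e_1<z_1<z_2<e_2$. Since $\eta$ is the largest root at $w^*$ and is simple, we also have $\lambda,\mu<z_2<\eta$ and $w^*<w_2$.

Finally, $W$ maps $(0,e_1]$ bijectively onto $[w_2,\infty)$. For $a\in(0,e_1]$, the other two roots are complex conjugates with modulus greater than $a$.

**Lemma 3.** *For $w\in\mathbb C$, order the roots so that $|a|\le|b|\le|c|$.*

1. *If $w\in\Omega$, then $|b|<|c|$.*
2. *If $w\neq w^*$ and $|c|\le\eta$, then $|a|<\min(\lambda,\mu)<|b|$.*

*Proof.* 1) Suppose that $b,c=\rho e^{i(\phi\pm\psi)}$. Then $a=|a|e^{-2i\phi}$, and

$$2\rho\cos\psi\,e^{i\phi}+|a|e^{-2i\phi}=\delta .$$

If $\sin\phi\ne0$, the imaginary parts give $\rho\cos\psi=|a|\cos\phi$. The real parts then give

$$\delta=|a|(4\cos^2\phi-1)\le3|a|\le3\kappa^{1/3}<\delta,$$

which is impossible. So $\sin\phi=0$. It follows that $0<a<\delta/3$ and $(\delta-a)^2\le4\rho^2=4\kappa/a$. Hence $a\in(0,e_1]$ and $w\notin\Omega$.

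2) Let $m=\min(\lambda,\mu)$, and suppose that $|a|\ge m$. The numbers $\log|a|,\log|b|,\log|c|$ lie in $[\log m,\log\eta]$ and sum to $\log\kappa$. They are therefore majorized by $\log\lambda,\log\mu,\log\eta$. Convexity of the exponential gives

$$\delta\le|a|+|b|+|c|\le\lambda+\mu+\eta=\delta .$$

Equality on the left makes the roots positive. Equality on the right makes them $\lambda,\mu,\eta$, contrary to $w\ne w^*$. Thus $|a|<m$, and $|b|=\kappa/|ac|>\lambda\mu/m\ge m$. ∎

### D. Transform and mean of the download time

For $0\le a\le e_1$ and $w\in\Omega$, define

$$\theta(a)=\arctan\frac{\sqrt{-D(a)}}{\gamma\lambda},\qquad \Gamma(w)=\frac1\pi\int_0^{e_1}\frac{\theta(a)\,|W'(a)|}{W(a)-w}\,da . \tag{9}$$

**Theorem 1.** *For $\lambda<\lambda^*$ and $0<s<\lambda-e_1$,*

$$E[e^{-sT}]=\frac{\Delta}{\gamma}\cdot\frac{s}{\gamma\lambda-\sqrt{D(\lambda-s)}}\cdot\exp\big\{\Gamma(W(\lambda-s))-\Gamma(w^*)\big\}. \tag{10}$$

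*The probability that the system is empty is*

$$p_0=\frac{\Delta}{\gamma^2}\,e^{-\Gamma(w^*)}. \tag{11}$$

*Proof.* We first glue the two sides of (5) into one function of $w$. We then identify this function from its jump across $[w_2,\infty)$.

*Step 1: Gluing.* By Lemma 3, the root $c(w)$ of largest modulus is unique and simple on $\Omega$, so it is analytic there. Let $U_1=\{w\in\Omega:|c(w)|>\eta\}$.

Let $U_2$ be the set of $w\in\mathbb C$ for which one root $a(w)$ has strictly smaller modulus than the other two and satisfies $|a(w)|<\lambda$. Both sets are open, and $a(w)$ is analytic on $U_2$. The set $U_2$ contains $[w_2,\infty)$. By Lemma 3, $U_1\cup U_2$ contains $\Omega\setminus\{w^*\}$.

With $a=a(w)$, $c=c(w)$ and $b=\delta-a-c$, define

$$h(w)=\begin{cases}\Psi(c), & w\in U_1,\\[4pt] \dfrac{\Phi(a)}{\lambda-a}\,\big(\gamma\lambda-a(c-b)\big), & w\in U_2\cap\Omega .\end{cases} \tag{12}$$

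By Lemma 2, the two expressions agree on the overlap. So $h$ is analytic on $\Omega\setminus\{w^*\}$.

The first expression is bounded. Since $|\Phi|\le1$, the second could be unbounded near $w^*$ only along a sequence with $a\to\lambda$. Along such a sequence, $c\to\eta$ and $b\to\mu$. Hence $a(c-b)$ is the analytic branch $R(a)$ near $\lambda$, and (8) shows that the expression stays bounded. Thus $h$ extends analytically to $\Omega$.

As $w\to\infty$ we have $c(w)\to\infty$, so $h(w)\to\gamma p_0$.

*Step 2: The jump.* The root $c(w)$ is nonreal whenever $w$ is nonreal, and $c'(w^*)=1/W'(\eta)<0$. So $\operatorname{Im}c(w)$ and $\operatorname{Im}w$ have opposite signs. By (7) and (12), the boundary values of $h$ at $W(a)\pm i0$, for $0<a\le e_1$, are

$$h_\pm=\frac{\Phi(a)}{\lambda-a}\Big(\gamma\lambda\pm i\sqrt{-D(a)}\Big)=|h_+|\,e^{\pm i\theta(a)} .$$

The map $\sigma$ is a smooth increasing diffeomorphism on $[0,e_1]$. With $\zeta=1/(w-w^*)$, definition (9) becomes

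$$\Gamma(w)=\frac1\pi\int_0^{\sigma(e_1)}\theta\,\Big(\frac1\sigma-\frac1{\sigma-\zeta}\Big)\,d\sigma .$$

The density $\theta$ is Hölder continuous with exponent $1/2$ and vanishes at both ends. By the Plemelj–Privalov theorem [14], the Cauchy integral of such a density extends continuously to each closed half-plane, with boundary values given by the Sokhotski formulas.

It follows that $\Gamma(w)\to0$ as $w\to\infty$. Also, the boundary values $\Gamma_\pm$ at $W(a)\pm i0$ have equal real parts, and their imaginary parts are $\pm\theta(a)$.

Therefore $he^{-\Gamma}$ is continuous across $[w_2,\infty)$. It is entire by Morera's theorem, and it tends to $\gamma p_0$ at infinity. Liouville's theorem gives

$$h=\gamma p_0\,e^{\Gamma}. \tag{13}$$

*Step 3: Recovering $\Phi$.* Let $a$ be real and slightly smaller than $\lambda$. If $\lambda\le\mu$, then $a<z_1$, so $a$ is the smallest root at $W(a)$ and the second line of (12) applies. If $\lambda>\mu$, then $W(a)<w^*$, so the largest root exceeds $\eta$. In this case we use the first line of (12) and Lemma 2. Both cases give

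$$\Phi(a)=\frac{(\lambda-a)\,h(W(a))}{\gamma\lambda-R(a)} . \tag{14}$$

On $(e_1,\lambda)$ we have $W(a)<w_2$ and $R(a)<\gamma\lambda$. So both sides are real analytic there, and (14) holds on the whole interval.

Letting $a\uparrow\lambda$ and using $\Phi(\lambda)=1$ gives $h(w^*)=\Delta/\gamma$. Together with (13), this proves (11). Equations (1), (13) and (14) then give (10). ∎

Formula (10) determines the distribution of $T$. Equations (4) and (11) also give the exact value of $f_0$, which was only bounded in [1].

**Corollary 1.** *For $\lambda<\lambda^*$, the mean download time is*

$$E[T]=\frac{\nu}{\Delta}+\frac{(\mu-\lambda)(\eta-\lambda)}{\lambda}\Big(\frac{2\mu\eta}{\gamma^2\Delta}-J\Big),\qquad J=\frac1\pi\int_0^{e_1}\theta(a)\,\sigma'(a)\,da . \tag{15}$$

*In heavy traffic,*

$$\lim_{\lambda\uparrow\lambda^*}(\lambda^*-\lambda)E[T]=1-\frac{2\mu^2\eta^2}{\nu^2Q}. \tag{16}$$

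*Proof.* The logarithmic derivative of (14) at $\lambda$ is

$$E[T]=-\frac{R''(\lambda)}{2R'(\lambda)}+W'(\lambda)\Gamma'(w^*).$$

Here $W'(\lambda)=-(\mu-\lambda)(\eta-\lambda)/\lambda$ and $\Gamma'(w^*)=J$. At $a=\lambda$ we have $RR''+R'^2=D''/2=(\nu-\lambda)^2-2\lambda\nu$. By (8),

$$-\frac{R''(\lambda)}{2R'(\lambda)}=\frac\nu\Delta+\frac{\Delta^2-\gamma^2(\nu-\lambda)^2}{2\lambda\gamma^2\Delta}.$$

Now $\Delta-\gamma(\nu-\lambda)=2\mu(\mu-\lambda)$ and $\Delta+\gamma(\nu-\lambda)=2\eta(\eta-\lambda)$. This proves (15).

We have $0\le J\le\sigma(e_1)/2$. The strict inequality $e_1<\min(\lambda,\mu)$ still holds at $\lambda=\lambda^*$, so $J$ stays bounded as $\lambda\uparrow\lambda^*$. Substituting $\lambda^*-\mu=\eta\gamma/\nu$ and $\eta-\lambda^*=\mu\gamma/\nu$ gives (16). ∎

Integration by parts turns $J$ into a complete elliptic integral, because $\theta'\sqrt{-D}$ is a rational function. At $\lambda=\mu$ the integral drops out, and $E[T]=\nu/(\gamma\eta)$.

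For example, $\gamma=\mu=\lambda=1$ gives $E[T]=3/2$. At this point the lower bound of [1] is $1$, its $M/G/1$ approximation is $43/30$, and the split-merge bound is $11/6$.

## IV. Limits of Bounds and Approximations

### A. Rational bounds on the mean

We first give bounds that need no integration.

**Theorem 2.** *For $\lambda<\lambda^*$, the mean $E[T]$ lies between*

$$T_1=\frac1\Delta\Big(\nu+\frac{2\mu^2(\mu-\lambda)}{\nu\eta}\Big)\qquad\text{and}\qquad T_2=\frac1\Delta\Big(\nu+\frac{2\mu^2\eta(\mu-\lambda)}{\gamma Q}\Big).$$

*The lower bound is $T_1$ for $\lambda\le\mu$ and $T_2$ for $\lambda\ge\mu$. It is exact at $\lambda=\mu$, and its ratio to $E[T]$ tends to one as $\lambda\uparrow\lambda^*$.*

*Proof.* Departures occur at rate $\lambda$, so (4) gives $\eta\Pr\{Y>0\}=\lambda(1-\gamma f_0/\nu)$. Since $\hat f\le f_0\le1$ and $Q-\gamma^2=2\mu\eta$,

$$\frac{2\mu\lambda}{\nu\eta}\le\Pr\{Y>0\}\le\frac{2\mu\lambda}{Q}.$$

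For $j\ge1$, balancing the flow between levels $j$ and $j+1$ gives $\eta\Pr\{Y=j+1\}\le\mu\Pr\{Y=j\}$. Hence

$$\Pr\{Y>0\}\le E[Y]\le\frac{\eta}{\gamma}\Pr\{Y>0\}.$$

Inserting these bounds into (3) and using $E[N]=\lambda E[T]$ gives $T_1$ and $T_2$. They coincide at $\lambda=\mu$, and $(\lambda^*-\lambda)T_2$ has the limit in (16). ∎

For $\gamma=\mu=1$, these bounds are $T_1=\frac{10-\lambda}{3(5-3\lambda)}$ and $T_2=\frac{19-4\lambda}{5(5-3\lambda)}$.

### B. $M/G/1$ approximation

The approximation in [1] treats request service times as independent, each having type 0 with some probability $f$. The first two moments of the service time are then

$$m_1(f)=\frac1\eta+\frac{f\mu}{\eta\nu},\qquad m_2(f)=\frac2{\eta^2}+2f\Big(\frac1{\eta^2}-\frac1{\nu^2}\Big).$$

The Pollaczek–Khinchine formula gives the estimate

$$M(f)=m_1(f)+\frac{\lambda m_2(f)}{2(1-\lambda m_1(f))},$$

which we set to infinity when $\lambda m_1(f)\ge1$. The approximate lower bound of [1] is $M(\hat f)$.

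We now show that $M(\hat f)$ is not a lower bound. Moreover, no estimate in the range $[\hat f,1]$, which contains the true $f_0$, can reduce its heavy traffic error.

**Theorem 3.** *Let*

$$C=\frac{1-2\mu^2\gamma/\nu^3}{1-2\mu^2\eta^2/(\nu^2Q)} .$$

*Then $C>1$, and the following hold as $\lambda\uparrow\lambda^*$.*

1. *$M(\hat f)/E[T]\to C$. For $\gamma=\mu$, this limit is $125/111$.*
2. *Every estimate $f(\lambda)\in[\hat f,1]$ satisfies $\liminf M(f(\lambda))/E[T]\ge C$.*
3. *Every estimate with $\limsup f(\lambda)<\hat f$ satisfies $M(f(\lambda))/E[T]\to0$.*
4. *For $\gamma=\mu$, the exact probability $f_0$ gives $\liminf M(f_0)/E[T]\ge\frac{125}{111}\cdot\frac{25}{23}>1.22$.*

*Proof.* The inequality $C>1$ is equivalent to $\eta^2\nu>\gamma Q$. It holds because $\eta^2\nu-\gamma Q=\mu(2\eta^2-\mu\eta+\mu^2)$.

Substitution gives $m_1(\hat f)=1/\lambda^*$. Hence

$$(\lambda^*-\lambda)M(\hat f)\to\tfrac12(\lambda^*)^2m_2(\hat f)=1-2\mu^2\gamma/\nu^3 .$$

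Together with (16), this proves 1). Part 2) follows because $M$ increases in $f$. In 3), $M(f(\lambda))$ stays bounded while $E[T]$ diverges.

For 4), equation (4) gives $1-\lambda m_1(f_0)=p_0$, whereas $1-\lambda m_1(\hat f)=\Delta/Q$. Also $m_2(f_0)\ge m_2(\hat f)$. So it suffices to show that $\liminf\Delta/(Qp_0)\ge25/23$.

Scale time so that $\gamma=\mu=1$, and let $\pi$ be the stationary distribution. The balance equations at $(0,0)$ and $(0,1)$ give

$$\lambda p_0=\pi(1,0)+2\pi(0,1),\qquad(\lambda+2)\pi(0,1)\ge2\pi(1,0).$$

Thus $\pi(0,1)/p_0\ge2\lambda/(\lambda+6)$, which tends to $10/23$ as $\lambda\uparrow5/3$. By (2), $\Delta/(Qp_0)\ge1+\pi(0,1)/(5p_0)$, and the claim follows. ∎

The error therefore comes from treating service times as independent, and it persists when their marginal distribution is exact. The factor $C$ tends to $4/3$ as $\gamma/\mu\to0$.

### C. Tail of the download time

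The lower bound of [1] is an $M/M/1$ queue with service rate $\eta$. Its response time has tail exponent $\eta-\lambda$. We next determine when this exponent can be improved.

By (8), the equation $R(a)=\gamma\lambda$ has exactly one root $a_0$ in $(\lambda,e_2)$. Moreover, $R>\gamma\lambda$ exactly on $(\lambda,a_0)$.

**Theorem 4.** *For $\lambda<\lambda^*$, the tail exponent $s^*=\sup\{s:E[e^{sT}]<\infty\}$ is*

$$s^*=\min(a_0,\eta)-\lambda .$$

*It equals $\eta-\lambda$ if and only if $\lambda\le\mu\eta/(\eta+\gamma)$.*

*Proof.* The Laplace transform of a positive measure is singular at its abscissa of convergence [15, Ch. II, §5]. So $\lambda+s^*$ is the first singularity met when $\Phi$ is continued to the right along the real axis.

On $(e_1,z_2)$ we have $W(a)<w_2$, and $h(W(a))>0$ by (13). Thus (14) continues $\Phi$ meromorphically to this interval. Its only possible pole there is $a_0$. If $a_0<z_2$, this is the first singularity, and $a_0<\eta$.

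Suppose that $a_0\ge z_2$. Then $\Phi$ is analytic and positive on $(0,z_2)$. For $a\in(z_1,e_2)$, let $b<c$ be given by (7). Both are analytic in $a$, and $b\in[e_1,z_1)$. For $a\in(z_1,z_2)$ we have $R(b)=b(c-a)$. Applying (14) at both $a$ and $b$, and using $W(a)=W(b)$, gives

$$\Phi(a)=\Phi(b)\,\frac{\lambda-a}{\lambda-b}\cdot\frac{\gamma\lambda-b(c-a)}{\gamma\lambda-R(a)} .$$

The right side continues $\Phi$ meromorphically to $(z_1,e_2)$. On $[z_2,e_2)$ we have $c\le a$, so no factor in the numerator vanishes. The poles on this interval are therefore $a_0$ and the points where $b=\lambda$. The latter case occurs exactly when $\lambda<\mu$ and $a=\eta$.

So the first singularity is $\min(a_0,\eta)$ when $\lambda<\mu$, and it is $a_0$ when $\lambda\ge\mu$.

Finally, $a_0\ge\eta$ holds if and only if $\sqrt{D(\eta)}=\eta|\mu-\lambda|\ge\gamma\lambda$. Since $\lambda<\eta$, this is equivalent to $\lambda\le\mu\eta/(\eta+\gamma)$. In particular, $a_0<\eta$ whenever $\lambda\ge\mu$. Both claims follow. ∎

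With identical servers, the $M/M/1$ bound thus has the exact tail exponent up to $\lambda=2\mu/3$, which is 40% of capacity. At every higher stable load the true exponent is smaller.

### D. Matrix analytic and algebraic solutions

A function is *D-finite* if it satisfies a nonzero linear differential equation with polynomial coefficients. Algebraic functions are D-finite, and the class is closed under products and algebraic substitutions [16, §6.4].

**Theorem 5.** *For all $\gamma,\mu>0$ and $0<\lambda<\lambda^*$, neither $E[e^{-sT}]$ nor $E[z^N]$ is D-finite.*

*Proof.* By (1) and (12), it suffices to show that $h$ is not D-finite. For $w\in(w_1,w_2)$, let $r_1<r_2<r_3$ be the roots. Put $\ell=\gamma\lambda$ and

$$\xi_1=r_1(r_3-r_2),\qquad \xi_2=r_2(r_1-r_3),\qquad \xi_3=r_3(r_2-r_1).$$

Consider two loops based in $(w_1,w_2)$. Each runs along the interval, circles one endpoint, and returns.

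The loop around $w_2$ exchanges $r_2$ and $r_3$. Near $w_2$, formula (12) expresses $h$ as $\ell-\xi_1$ times a function analytic at $w_2$. So meromorphic continuation along this loop multiplies $h$ by $(\ell+\xi_1)/(\ell-\xi_1)$.

The loop around $w_1$ exchanges $r_1$ and $r_2$, and hence sends $\xi_1$ to $-\xi_2$. It fixes $h$, since $w_1\in\Omega$.

Following the first loop by the second sends $h$ to $h\,(\ell-\xi_2)/(\ell+\xi_2)$. It also permutes the $r_i$, and therefore the $\xi_i$, cyclically. Three repetitions fix every root and send $h$ to $\Lambda h$, where

$$\Lambda=\prod_{i=1}^3\frac{\ell-\xi_i}{\ell+\xi_i}=\frac{p(w)-\xi_1\xi_2\xi_3}{p(w)+\xi_1\xi_2\xi_3},\qquad p(w)=\ell(\ell^2+3\kappa\delta-w^2).$$

Here we used $\sum\xi_i=0$ and $\sum\xi_i^2=2w^2-6\kappa\delta$.

The square of $\xi_1\xi_2\xi_3$ is $\kappa^2$ times the discriminant of the cubic, so it has degree three in $w$. Since $p^2$ has degree four, $\Lambda$ is not constant. Hence the continuations $h,\Lambda h,\Lambda^2h,\dots$ are linearly independent over $\mathbb C$.

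If $h$ were D-finite, all these continuations would solve the same linear differential equation. This is impossible, because its solution space has finite dimension. ∎

A matrix geometric distribution with finitely many phases has a rational generating function. So does the queue length of an $M/G/1$ queue with phase-type service. Hence no finite truncation of the kind used in [1], and no finite enlargement of its set of phase-type service times, gives the exact distribution. Theorem 5 also shows that the algebraic form of the fork-join solution [5] is lost as soon as a systematic server of positive rate is added.

## V. Extension to MDS Codes of Dimension Two

Consider hot data download from a systematic $[q+2,2]$ MDS code, with $q\ge1$. The systematic server has rate $\gamma>0$. The other $q+1$ servers have rate $\mu$, and any two of them recover the hot symbol. The remaining assumptions of Sec. II are unchanged.

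The transition table now holds with $\eta=\gamma+q\mu$, and with $(q+1)\mu$ in place of $2\mu$. Define $\delta,\kappa,W,w^*,\sigma,D,e_1,R$ as before, using this $\eta$. Put

$$\Delta=\eta^2+q\mu^2-\lambda(\eta+q\mu),\qquad Z(a)=\gamma\lambda+\tfrac{q-1}{2}a(\delta-a)-\tfrac{q+1}{2}R(a),$$

$$\theta(a)=\arctan\frac{(q+1)\sqrt{-D(a)}}{2\gamma\lambda+(q-1)a(\delta-a)} .$$

Define $\Gamma$ and $J$ from this $\theta$ by (9) and (15).

**Theorem 6.** *This system is positive recurrent if and only if $\Delta>0$. In that case, for all sufficiently small $s>0$,*

$$E[e^{-sT}]=\frac{\Delta}{\eta-\mu}\cdot\frac{s}{Z(\lambda-s)}\cdot\exp\big\{\Gamma(W(\lambda-s))-\Gamma(w^*)\big\}.$$

*Moreover,*

$$p_0=\frac{\Delta\,e^{-\Gamma(w^*)}}{\gamma(\eta-\mu)},\qquad E[T]=-\frac{Z''(\lambda)}{2Z'(\lambda)}-\frac{(\mu-\lambda)(\eta-\lambda)}{\lambda}\,J .$$

*Proof.* For stability, repeat the proof of Lemma 1 with $V=q\mu x^2+\eta(x+y)^2$. The quantity $q\mu d+\eta r$ equals $\eta^2+q\mu^2$ when $x>0$, and it is smaller otherwise. Also, $\Delta>0$ implies $\lambda<\eta$.

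In the proof of Lemma 2, the coefficient of $A$ becomes $c-qb-\gamma\lambda/a$. Take

$$\hat A=A+\frac{\eta p_0}{q\mu},\qquad \Psi(c)=\frac{q\mu^2B(\eta/c)+p_0(q\mu\eta+\gamma c)}{c-\mu}.$$

The same calculation gives $q\mu\hat A=(\eta-a)\Phi(a)$ and

$$(\lambda-a)\Psi(c)=\Phi(a)\big(\gamma\lambda+a(qb-c)\big).$$

We still have $\Psi(\infty)=\gamma p_0$.

Lemma 3 and the ordering of the special points in Sec. III-C use only $\eta>\max(\lambda,\mu)$, so they remain valid. By (7), the factor $\gamma\lambda+a(qb-c)$ equals $Z(a)$ near the triple $(\lambda,\mu,\eta)$. Its boundary values on the cut have arguments $\pm\theta(a)$, and the new $\theta$ is again Hölder continuous and zero at both ends.

Finally, we now have

$$R(\lambda)=\lambda(\eta-\mu),\qquad R'(\lambda)=\frac{\mu^2+\eta^2-\lambda(\mu+\eta)}{\eta-\mu}.$$

These give $Z(\lambda)=0$ and $Z'(\lambda)=-\Delta/(\eta-\mu)$.

The three steps in the proof of Theorem 1 therefore apply with $Z$ in place of $\gamma\lambda-R$. They give $h=\gamma p_0e^\Gamma$, and $\Phi(a)=(\lambda-a)h(W(a))/Z(a)$ for $a$ slightly below $\lambda$. The normalization $\Phi(\lambda)=1$ yields the transform and $p_0$. Logarithmic differentiation at $\lambda$ yields the mean. ∎
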